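\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}

\title{One Sample Is Enough: A Short Analysis of Non-Monotone Adaptive Submodular Maximization under Knapsack and $k$-System Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the maximization of a non-negative adaptive submodular function that need be neither monotone nor pointwise submodular. Tang proved that sampling-based greedy policies achieve the ratio $\frac1{10}$ under a knapsack constraint and $\frac1{2k+4}$ under a $k$-system constraint. We give a short, self-contained proof of both results for the same policies. The proof follows a single greedy run. A symmetry between the items that the run selects and those that it rejects reduces the problem to one about linear weights, and one observation about the level sets of these weights handles both constraints. The argument yields the better ratios $\frac16$ and $\frac1{2k+2}$ at no extra cost, and tuning the sampling rate gives $\frac1{3+2\sqrt2}$ and $\frac1{(1+\sqrt k)^2}$.
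\end{abstract}

\section{Introduction}

Adaptive submodularity was introduced by \citet{GKa} to analyze greedy policies that learn the state of each item they select. The first guarantees for non-monotone objectives are due to \citet{Gotovos} for a cardinality constraint, \citet{Amanatidis} for a knapsack constraint, and \citet{Cui} for a $k$-system constraint. All three also assume pointwise submodularity. This assumption was removed by \citet{Tang21} for a cardinality constraint, and by \citet{Tang22} for the other two, with ratios $\frac1{10}$ and $\frac1{2k+4}$.

The proof in \citet{Tang22} has three parts. First, a greedy run on a random sample is coupled with a second run on the complement of the sample, and a lemma on policies with disjoint ranges is applied to the pair. Second, a bound for the knapsack greedy policy is imported from the analysis of \citet{Amanatidis}, with one step proved anew. Third, a separate bound for $k$-systems is quoted from \citet{Cui}. The later treatment of the knapsack case by \citet{TangYuan} keeps the first two parts, and we know of no simpler proof in the literature.

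This paper replaces the three parts by two short lemmas, each of which serves both constraints. Lemma~\ref{lem:linear} uses one fact twice: an item considered by the greedy policy is as likely to be selected as to be rejected. The first use deals with non-monotonicity and the second with the rejected items of the optimal solution. Lemma~\ref{lem:base} is a deterministic statement about a single run. No second run, exchange mapping or imported bound is needed. The constants also improve, as Table~\ref{tab} shows. After tuning, they equal those that \citet{Amanatidis} and \citet{Cui} obtain in the \emph{non-adaptive} setting.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|}
\hline
Source & Knapsack & $k$-system & Pointwise submodularity\\
\hline
\citet{Amanatidis} & $1/9$ & -- & assumed\\
\citet{Cui} & -- & $1/(1+\sqrt{k+1})^2$ & assumed\\
\citet{Tang22} & $1/10$ & $1/(2k+4)$ & not assumed\\
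Theorems \ref{thm:knap} and \ref{thm:sys} & $1/6$ & $1/(2k+2)$ & not assumed\\
Remarks (tuned rate) & $1/(3+2\sqrt2)$ & $1/(1+\sqrt k)^2$ & not assumed\\
\hline
\end{tabular}
\caption{Guarantees against the optimal adaptive policy.}
\label{tab}
\end{table}

Several ingredients are borrowed. Deferring the coin tosses, and balancing rejected items against selected ones, come from \citet{FHK} and \citet{Amanatidis}. Identity~\eqref{eq:tel} is the decision-tree decomposition of \citet{GKb}. The first half of the proof of Lemma~\ref{lem:linear} is an adaptive version of the sampling lemma of \citet{FMV}; see also \citet{BFNS}. It uses an auxiliary policy that also takes the unchosen candidates, a device that appears, one round at a time, in the analysis of random greedy under a cardinality constraint \citep[Lemma~1]{TangYuan}. Comparing level sets is the classical way to analyze greedy for linear weights \citep{Jenkyns,KH}. Our contribution is to apply the auxiliary policy to a whole run, and to choose weights for which the classical argument finishes the proof.

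\section{Preliminaries}

For a function $w$ on items and a set $X$, we write $w(X)=\sum_{e\in X}w(e)$, and likewise $c(X)=\sum_{e\in X}c_e$.

\subsection{Items and States}

Let $E$ be a finite set of items and $O$ a set of states. A random realization $\Phi:E\to O$ is drawn from a known discrete prior $p(\phi)$. A partial realization $\psi$ assigns states to a subset $\mathrm{dom}(\psi)$ of $E$. We write $\psi\prec\Phi$ if $\Phi$ extends $\psi$, and $\psi\subseteq\psi'$ if $\psi'$ extends $\psi$. Only realizations and partial realizations of positive probability are considered. The utility is a function $f:2^E\times O^E\to\mathbb R_{\ge0}$ with finite expectations, and $f(e)=\Ex f(\{e\},\Phi)$.

\subsection{Policies and Problem Formulation}

A policy selects items one at a time and sees $\Phi(e)$ after selecting $e$. It may use random bits that are independent of $\Phi$. For a random set $X$ put
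\[F(X)=\Ex f(X,\Phi).\]
The value of a policy $\pi$ that selects the set $X$ is $f_{avg}(\pi)=F(X)$.

\begin{definition}[Independence System and $k$-System]
An independence system is a nonempty family $\I\subseteq2^E$ closed under taking subsets. A \emph{base} of $H\subseteq E$ is a maximal subset of $H$ that belongs to $\I$. For an integer $k\geq 1$, the family is a \emph{$k$-system} if $|B'|\le k|B|$ whenever $B$ and $B'$ are bases of the same set.
\end{definition}

A knapsack constraint is the independence system $\I=\{X:c(X)\le b\}$, where the costs satisfy $0<c_e\le b$ (costlier items are discarded). A policy is feasible if the set it selects always belongs to $\I$, and $\pi^{opt}$ is a feasible policy of maximum value.

\subsection{Adaptive Submodularity}

\begin{definition}[Adaptive Submodularity, \citealp{GKa}]
Let
\[\Delta(e\mid\psi)=\Ex\big[f(\mathrm{dom}(\psi)\cup\{e\},\Phi)-f(\mathrm{dom}(\psi),\Phi)\,\big|\,\psi\prec\Phi\big].\]
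We call $f$ adaptive submodular if $\Delta(e\mid\psi')\le\Delta(e\mid\psi)$ whenever $\psi\subseteq\psi'$ and $e\notin\mathrm{dom}(\psi')$.
\end{definition}

We assume this property throughout. We do not assume pointwise submodularity, that is, submodularity of each $f(\cdot,\phi)$.

Write $\Delta(e\mid X)$ for $\Delta(e\mid\psi)$ evaluated at $\psi=\Phi|_X$. This random variable is zero when $e\in X$, so
\begin{equation}\label{eq:sub}
\Delta(e\mid Y)\le\Delta(e\mid X)\qquad\text{if }X\subseteq Y\text{ and }e\notin Y\setminus X.
\end{equation}
Suppose that two policies, feasible or not, select $X$ and $Y$ on the same realization. Let $Y_e$ be the set of items that the second one selects before $e$. Then
\begin{equation}\label{eq:tel}
F(X\cup Y)-F(X)=\Ex\sum_{e\in Y}\Delta(e\mid X\cup Y_e).
\end{equation}
To see this, fix the random bits of both policies and run them one after the other. This gives a decision tree, in which a node is reached exactly when $\Phi$ extends the observations $\psi$ on the path to it. Given that the node is reached, the item $e$ selected there changes the utility by $\Delta(e\mid\psi)$ in expectation. Weighting each node of the second phase by its probability and summing gives \eqref{eq:tel}.

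\section{Knapsack Constraint}

\subsection{Algorithm Design}\label{sec:design}

The \emph{sampled greedy policy} $\pi^g$ draws a set $S$ that contains each item independently with probability $\frac12$. Given its current solution $G$, it looks at the items $e\in S$ with $G\cup\{e\}\in\I$ and $\Delta(e\mid G)>0$, and selects one of largest \emph{density} $\Delta(e\mid G)/c_e$. It stops when there is no such item. Ties are broken by a fixed order on $E$.

Algorithm~\ref{alg} is the same policy, written so that it tests whether $e\in S$ only when it considers $e$. A rejection changes neither $G$ nor the observations, so the two descriptions select the same items in the same order.

\begin{algorithm}[h]
\caption{Sampled Greedy Policy $\pi^g$}\label{alg}
\begin{algorithmic}[1]
\STATE draw $S$; set $G=R=\emptyset$
\WHILE{some $e\notin G\cup R$ has $G\cup\{e\}\in\I$ and $\Delta(e\mid G)>0$}
\STATE \emph{consider} such an item $e$ with the largest density $\Delta(e\mid G)/c_e$
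\IF{$e\in S$}
\STATE \emph{select} $e$: add it to $G$ and observe $\Phi(e)$
\ELSE
\STATE \emph{reject} $e$: add it to $R$
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

Let $e^*$ maximize $f(e)$. With probability $\delta_1$ the policy $\pi^{sad}$ selects $e^*$ alone, and otherwise it runs $\pi^g$. For $\delta_1=\frac15$ this is the policy described in the text of Section~3.1 of \citet{Tang22}, with the parameters of Theorem~1 there. As Tang remarks, the two greedy candidates of that policy, which run on $S$ and on $E\setminus S$, have the same distribution.

\subsection{Performance Analysis}

Everything up to and including Lemma~\ref{lem:base} holds for any independence system and any positive costs. Run $\pi^{opt}$ and $\pi^g$ on the same realization, with independent random bits. Let $A$ be the set selected by $\pi^{opt}$, let $G$ and $R$ be the final sets of Algorithm~\ref{alg}, and let $C=G\cup R$ be the set of considered items. Let $G_e$ be the set selected before $e$ is considered, with $G_e=G$ if $e\notin C$. Give every item the weight
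\[w(e)=\max\{0,\Delta(e\mid G_e)\}.\]
Selected items have positive marginals, so \eqref{eq:tel} gives
\begin{equation}\label{eq:wG}
\Ex\,w(G)=F(G)-F(\emptyset)\le F(G).
\end{equation}

The only property of the sample that we need is the following symmetry. If each $z_e$ is a function of $(\Phi,A,G_e)$, then
\begin{equation}\label{eq:coin}
\Ex\sum_{e\in G}z_e=\Ex\sum_{e\in R}z_e=\frac12\,\Ex\sum_{e\in C}z_e.
\end{equation}
Indeed, fix $e$ and condition on $\Phi$, $A$ and $S\setminus\{e\}$. This determines both $z_e$ and whether $e\in C$, because the run does not test $e\in S$ before it considers $e$. If $e\in C$, a fair coin then sends $e$ to $G$ or to $R$.

The first lemma bounds the optimum using only the weight of its unrejected items.

\begin{lemma}\label{lem:linear}
$F(A)\le2F(G)+2\,\Ex\,w(A\setminus R)$.
\end{lemma}

\begin{proof}
The set $C$ is itself selected by a possibly infeasible policy: follow Algorithm~\ref{alg}, but also select each rejected item and ignore its state. For $e\in C$ we have $G_e\subseteq C_e$ and $e\notin C_e$. Applying \eqref{eq:tel}, \eqref{eq:sub}, \eqref{eq:coin} and \eqref{eq:tel} in turn,
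\begin{align*}
F(A\cup C)-F(A)&=\Ex\sum_{e\in C}\Delta(e\mid A\cup C_e)\le\Ex\sum_{e\in C}\Delta(e\mid A\cup G_e)\\
&=2\,\Ex\sum_{e\in G}\Delta(e\mid A\cup G_e)=2\big(F(A\cup G)-F(A)\big).
\end{align*}
Since $F(A\cup C)\ge0$, we get $F(A)\le2F(A\cup G)$. Next, by \eqref{eq:tel} and \eqref{eq:sub},
\[F(A\cup G)-F(G)=\Ex\sum_{e\in A\setminus G}\Delta(e\mid G\cup A_e)\le\Ex\,w(A\setminus G)=\Ex\,w(A\setminus R).\]
The last step holds because \eqref{eq:coin}, with $z_e=w(e)\mathbf 1[e\in A]$, gives $\Ex\,w(A\cap G)=\Ex\,w(A\cap R)$.
\end{proof}

It remains to compare $w(A\setminus R)$ with $w(G)$, which we do for each outcome separately. For $\tau>0$ define the level set $H_\tau=\{e\in E\setminus R:w(e)>\tau c_e\}$. An item $e\notin R$ lies in $H_\tau$ exactly when $\tau<w(e)/c_e$, so
\begin{equation}\label{eq:layer}
w(X\setminus R)=\int_0^\infty c(X\cap H_\tau)\,d\tau\qquad\text{for every }X\subseteq E.
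\end{equation}

\begin{lemma}\label{lem:base}
For every $\tau>0$, the set $G\cap H_\tau$ is a base of $H_\tau$.
\end{lemma}

\begin{proof}
The set belongs to $\I$ because $G$ does. Let $e\in H_\tau\setminus G$. Then $e$ is never considered and $\Delta(e\mid G)>\tau c_e$, so by \eqref{eq:sub} its density exceeds $\tau$ throughout the run. Take the first moment at which the policy stops or is about to select an item of density at most $\tau$. The set $V$ selected so far is contained in $G\cap H_\tau$. Since the policy passes over $e$, we must have $V\cup\{e\}\notin\I$. Hence $(G\cap H_\tau)\cup\{e\}\notin\I$.
\end{proof}

We now specialize to a knapsack constraint.

\begin{theorem}\label{thm:knap}
Let $f$ be non-negative and adaptive submodular. Under a knapsack constraint,
\[f_{avg}(\pi^{opt})\le4f_{avg}(\pi^g)+2f(e^*).\]
Hence $f_{avg}(\pi^{sad})\ge\frac1{10}f_{avg}(\pi^{opt})$ for $\delta_1=\frac15$, and $f_{avg}(\pi^{sad})\ge\frac16f_{avg}(\pi^{opt})$ for $\delta_1=\frac13$.
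\end{theorem}

\begin{proof}
We claim that every outcome satisfies
\begin{equation}\label{eq:knap}
w(A\setminus R)\le w(G)+f(e^*).
\end{equation}
If $A\subseteq C$, this holds because $A\setminus R\subseteq G$. Otherwise let $a$ maximize $w(e)/c_e$ over $A\setminus C$, and put $A'=A\setminus\{a\}$. If $a\in H_\tau$, then Lemma~\ref{lem:base} gives $c(G\cap H_\tau)>b-c_a\ge c(A')$. If $a\notin H_\tau$, then no item of $A\setminus C$ lies in $H_\tau$, so $A'\cap H_\tau\subseteq G\cap H_\tau$. In both cases $c(A'\cap H_\tau)\le c(G\cap H_\tau)$, and \eqref{eq:layer} gives $w(A'\setminus R)\le w(G)$. By \eqref{eq:sub} and $f\ge0$, we also have $w(a)\le\max\{0,\Delta(a\mid\emptyset)\}\le f(e^*)$. This proves \eqref{eq:knap}.

Lemma~\ref{lem:linear}, \eqref{eq:knap} and \eqref{eq:wG} give $F(A)\le4F(G)+2f(e^*)$. The value of $\pi^{sad}$ is $\frac1{10}\big(8F(G)+2f(e^*)\big)$ for $\delta_1=\frac15$, and $\frac16\big(4F(G)+2f(e^*)\big)$ for $\delta_1=\frac13$.
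\end{proof}

\emph{Remark:} Suppose that items are sampled with probability $\sigma\in(0,\frac12]$. Only \eqref{eq:coin} and Lemma~\ref{lem:linear} change. The former becomes $\Ex\sum_{e\in G}z_e=\sigma\,\Ex\sum_{e\in C}z_e$. The first display in the proof of Lemma~\ref{lem:linear} then gives $(1-\sigma)F(A)\le F(A\cup G)$, and the second ends with
\[\Ex\,w(A\setminus G)=\Ex\,w(A\setminus R)+\Big(\frac1\sigma-2\Big)\Ex\,w(A\cap G).\]
Since $\Ex\,w(A\cap G)\le F(G)$ by \eqref{eq:wG}, we obtain
\begin{equation}\label{eq:sigma}
F(A)\le\frac{F(G)}{\sigma}+\frac{\Ex\,w(A\setminus R)}{1-\sigma}.
\end{equation}
For $\sigma=\sqrt2-1$, combining this with \eqref{eq:knap} and \eqref{eq:wG} gives $F(A)\le(2+\frac3{\sqrt2})F(G)+(1+\frac1{\sqrt2})f(e^*)$. The choice $\delta_1=1-\frac1{\sqrt2}$ therefore achieves the ratio $1/(3+2\sqrt2)$.

\section{$k$-System Constraint}

\subsection{Algorithm Design}

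Let $\I$ be a $k$-system, and let $\pi^{sag}$ be Algorithm~\ref{alg} with $c_e=1$ for all $e$. This is the policy in Theorem~2 of \citet{Tang22}, whose two candidates again have the same distribution.

\subsection{Performance Analysis}

Lemmas~\ref{lem:linear} and~\ref{lem:base} apply as they stand.

\begin{theorem}\label{thm:sys}
Let $f$ be non-negative and adaptive submodular. Under a $k$-system constraint,
\[f_{avg}(\pi^{sag})\ge\frac1{2k+2}f_{avg}(\pi^{opt})\ge\frac1{2k+4}f_{avg}(\pi^{opt}).\]
\end{theorem}

\begin{proof}
The set $A\cap H_\tau$ belongs to $\I$, so it extends to a base of $H_\tau$. Lemma~\ref{lem:base} therefore gives $|A\cap H_\tau|\le k|G\cap H_\tau|$, and \eqref{eq:layer} gives $w(A\setminus R)\le k\,w(G)$. By Lemma~\ref{lem:linear} and \eqref{eq:wG}, $F(A)\le(2k+2)F(G)$.
\end{proof}

\emph{Remark:} With sampling rate $\sigma\le\frac12$, using \eqref{eq:sigma} in place of Lemma~\ref{lem:linear} gives $F(A)\le\big(\frac1\sigma+\frac k{1-\sigma}\big)F(G)$. The choice $\sigma=1/(1+\sqrt k)$ achieves the ratio $1/(1+\sqrt k)^2$.

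\end{document}
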